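# The Exact Linear Rate of Three-Operator Splitting with a Subspace Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This note determines how fast the Davis–Yin splitting (DYS) converges when the smooth term is strongly convex, one proximal term is the indicator of a subspace, and the other is nonsmooth. Watanabe and Sakurama state that convergence is then always linear. We first disprove this statement with a two-agent example. We then prove sharp replacements that cover every semialgebraic nonsmooth term and require no strict complementarity:

(i) If the gradient is evaluated on the subspace, each trajectory either converges with a factor at most $2q/(1+q)$, where $q$ is the factor of gradient descent, or its factor is exactly a real eigenvalue of a nonlinear tangent map. A scalar variational equation gives the largest such eigenvalue.

(ii) For the unmodified DYS, we obtain a linear rate in terms of the growth of the dual function, with optimal leading constants.

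(iii) Consequently, the NIDS with agent-specific $\ell_1$ terms converges at an accelerated rate without momentum.

Explicit examples establish sharpness.

## 1. Introduction

Many distributed optimization algorithms duplicate variables across a network and force the copies to agree. They thereby solve

$$
\min_{y\in\mathbb R^d}\ f(y)+\delta_V(y)+h(y), \tag{1}
$$

where $f$ is smooth and convex, $\delta_V$ is the indicator of a subspace, and $h$ is proper, closed, and convex. Watanabe and Sakurama [1] derived both the NIDS [3] and a clique-based method, the CD-DYS, from the DYS [2].

Their main theorem [1, Theorem 1] asserts that strong convexity of $f$ makes the DYS converge linearly on (1), with a factor independent of $h$ and $V$. This is false, as Example 1 shows. Related obstructions were already known: a high-dimensional lower bound for agent-specific nonsmooth terms [4], and a two-agent example for another algorithm [5]. The remaining question is what the rate actually is.

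Earlier answers are of three kinds.

- Explicit rates are available when a proximal term is smooth or absent [2, 6, 7].
- An error bound with constant $K$ is necessary and sufficient for linear convergence, but it only places the factor between $1-1/K$ and $1-c/K^2$ [8]. Smoothed gaps give sharper estimates [9], and restarts improve the dependence on the constant [9, 10].
- Local rates can be computed when the iteration becomes linear, or asymptotically linear, near its limit [11, 12]. See [13] for the decentralized case. This approach relies on a nondegeneracy condition such as strict complementarity.

Without nondegeneracy, the iteration remains nonlinear at every scale and may switch between pieces indefinitely. This note shows that strong convexity nevertheless rules out slow oscillation, which reduces the rate to a static problem.

We make three contributions.

(i) Theorem 1 identifies every rate slower than an explicit, optimal threshold as a real nonlinear eigenvalue. It gives the exact local rate of an individual problem and a closed-form worst-case rate. To our knowledge, no exact rate formula was known for degenerate problems of this generality.

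(ii) Theorem 2 treats the algorithm and stepsize range of [1]. For strong convexity $\mu$, dual growth $\sigma$, and a small stepsize $\alpha$, the factor is $1-\min\{\alpha\mu/2,\sigma/\alpha\}$ to leading order. Neither constant can be increased.

(iii) Theorem 3 gives an explicit rate for the NIDS with agent-specific nonsmooth terms.

The rates hold from every initial point but are asymptotic in the iteration count. They use a directional differentiability assumption that [1] does not make. The exact formula also requires the gradient to be evaluated on $V$, and Section 6 shows that it fails otherwise.

Three ideas in the proofs have classical origins. A non-real eigenvector of a saddle-point matrix splits its energy equally between its two blocks [15], and we prove a nonlinear counterpart. Function values enter as in the Popov and Zames–Falb criteria; see [16]. Our invariant mean is analogous to Patterson's conformal measure [17].

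Sections 2 and 3 introduce the setting and the tangent problem. Section 4 states the rates, Section 5 applies them to networks, and Section 6 proves sharpness. The main proofs are in Section 7, and the lemmas are proved in the appendices.

## 2. Preliminaries

**Notations.** Norms, gradients, and proximal maps refer to one fixed inner product. Taking $\langle\cdot,\cdot\rangle_M$ covers the variable metric DYS of [1]. Let $P$ be the orthogonal projection onto $V$, and put $P_\perp=I-P$ and $F=f+h$. The conjugate of a function $k$ is $k^*$.

We call $k$ *2-homogeneous* if $k(tx)=t^2k(x)$ for $t>0$. For such a closed convex function, Euler's identity reads $\langle u,x\rangle=2k(x)=2k^*(u)$ whenever $u\in\partial k(x)$.

**Operator splitting.** The DYS for (1) is

$$
x^k=\operatorname{prox}_{\alpha h}(z^k),\qquad
z^{k+1}=T(z^k):=P\bigl(x^k-\alpha\nabla f(x^k)\bigr)+P_\perp(z^k-x^k). \tag{2}
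$$

Here $x^k$ is the iterate denoted by $y^{k+1/2}$ in [1].

**Assumption 1.** The function $f$ is convex and $L$-smooth, $\alpha\in(0,2/L)$, and the set $Z$ of fixed points of $T$ is nonempty. For some $\mu\in(0,L]$, one of the following holds:

- **(S)** $f$ is $\mu$-strongly convex on $\mathbb R^d$.
- **(P)** $f=f\circ P$, and $f$ is $\mu$-strongly convex on $V$.

Case (S) is the setting of [1]. Replacing $f$ by $f\circ P$ turns it into case (P) without changing Problem (1). The resulting method is the forward-Douglas–Rachford splitting [14].

By [2], $T$ is $2/(4-\alpha L)$-averaged, so every trajectory converges to some $z^*\in Z$. We define its *rate* as

$$
\rho=\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}\le1 .
$$

The unique solution $y^*$ of (1) satisfies $\|x^k-y^*\|\le\|z^k-z^*\|$. Throughout, set

$$
q=\max\{|1-\alpha\mu|,|1-\alpha L|\},\qquad \rho_0=\frac{2q}{1+q}\in[q,1).
$$

**Dual growth.** The dual function $\phi$ is the restriction of $F^*$ to $V^\perp$. Its minimizers form the set $\mathcal S=\partial F(y^*)\cap V^\perp$, and

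$$
Z=y^*-\alpha\nabla f(y^*)+\alpha\mathcal S .
$$

For the multiplier $v^*\in\mathcal S$ corresponding to $z^*$, define

$$
\sigma=\liminf_{v\to v^*,\ v\in V^\perp\setminus\mathcal S}
\frac{2(\phi(v)-\min\phi)}{\operatorname{dist}(v,\mathcal S)^2}\in[0,\infty].
$$

The next lemma specializes the known equivalence between error bounds and linear convergence [8].

**Lemma 1.** Under Assumption 1, $\sigma>0$ if and only if there are $C>0$ and $\bar\rho<1$ such that
$\operatorname{dist}(z^k,Z)\le C\bar\rho^k\operatorname{dist}(z^0,Z)$
for all $k$ and all $z^0$ near $z^*$. In that case, every trajectory with limit $z^*$ has $\rho<1$.

**Normalization.** In Section 7 and the appendices, we put $u^*=v^*-\nabla f(y^*)$ and replace $z$, $f$, and $h$ by

$$
z-z^*,\qquad
\alpha\bigl[f(y^*+\cdot)-f(y^*)-\langle\nabla f(y^*),\cdot\rangle\bigr],\qquad
\alpha\bigl[h(y^*+\cdot)-h(y^*)-\langle u^*,\cdot\rangle\bigr].
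$$

This gives (2) with stepsize $1$, and $(\mu,L,\sigma)$ becomes $(\alpha\mu,\alpha L,\sigma/\alpha)$. Now $y^*=z^*=0$, the functions $f,h,\phi$ are nonnegative and vanish at $0$, and $Z=\mathcal S=\partial h(0)\cap V^\perp$.

## 3. The Tangent Problem

### 3.1 Fundamentals

**Assumption 2.** The maps $\nabla f$ and $\operatorname{prox}_{\alpha h}$ have one-sided directional derivatives at $y^*$ and $z^*$, respectively.

These derivatives need not be linear. Assumption 2 holds whenever $h$ is semialgebraic and $f$ is semialgebraic or $C^2$, because a bounded semialgebraic difference quotient has a one-sided limit. Polyhedral functions, group norms, the nuclear norm, and semidefinite constraints are all covered.

**Lemma 2.** Under Assumptions 1 and 2, there are proper, closed, convex, 2-homogeneous functions $f_0,h_0$ with the following properties.

(a) $\nabla f_0$ and $\operatorname{prox}_{\alpha h_0}$ are the directional derivatives in Assumption 2. The function $f_0$ is $L$-smooth and inherits (S) or (P).

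(b) The map $T_0$ obtained from (2) with $(f_0,h_0)$ is positively homogeneous, and $T(z^*+z)=z^*+T_0(z)+o(\|z\|)$.

(c) After normalization, $F(\operatorname{prox}_h(tz))/t^2\to(f_0+h_0)(\operatorname{prox}_{h_0}z)$ as $t\downarrow0$.

We call $\lambda>0$ an *eigenvalue* of $T_0$ if $T_0(z)=\lambda z$ for some $z\neq0$.

### 3.2 An invariant mean

Let $\mathcal H$ be the space of continuous real 2-homogeneous functions on $\mathbb R^d$, and write $T_\lambda=T_0/\lambda$.

**Lemma 3.** Under Assumptions 1 and 2, at least one of the following holds for each $\lambda>0$.

(i) There is a linear functional $\mathbb E$ on $\mathcal H$, nonnegative on nonnegative functions, with $\mathbb E\|z\|^2=1$ and $\mathbb E(E\circ T_\lambda)=\mathbb E(E)$ for all $E\in\mathcal H$.

(ii) There are $C>0$ and $0<\lambda_-<\lambda<\lambda_+$ such that every trajectory starting sufficiently near $z^*$ satisfies either $\|z^k-z^*\|\le C\lambda_-^k\|z^0-z^*\|$ for all $k$, or $\liminf_k\|z^k-z^*\|^{1/k}\ge\lambda_+$.

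In particular, (i) holds if $\lambda$ is the rate of a trajectory with limit $z^*$.

## 4. Linear Convergence Rates of the DYS

### 4.1 Strong convexity is not sufficient

**Example 1.** In $\mathbb R^2$, take

$$
V=\operatorname{span}\{(1,1)\},\quad f(y)=\tfrac12\|y\|^2,\quad
h(y)=\tfrac43\bigl(|y_1|^{3/2}+|y_2|^{3/2}\bigr),\quad \alpha=\tfrac12 .
$$

The solution and the fixed point are unique and equal to $0$. From the point $(4,-4)$, the initialization prescribed in [1] gives $z^1=(2,-2)$. By induction,

$$
x^k=t_k^2(1,-1),\qquad z^{k+1}=t_k(1,-1),\qquad t_1=1,\qquad t_{k+1}^2+t_{k+1}=t_k,
$$

with $t_k>0$. Since $1/t_{k+1}-1/t_k=t_{k+1}/t_k\le1$, we obtain $\|x^k\|\ge\sqrt2/k^2$.

This iteration is also the NIDS for two agents with a common regularizer and mixing matrix $P$. Hence Theorems 1 and 2 of [1] both fail. In the proof there, the vector $\xi^{k+1}$ is substituted for the argument of the projection, although only their components in $V$ agree.

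### 4.2 The exact rate

In case (P), define for $\lambda\in(\rho_0,1]$

$$
F_\lambda=h_0+\frac1\lambda\Bigl(f_0-\frac{1-\lambda}{2\alpha}\|P\,\cdot\|^2\Bigr),
\qquad
\hat\sigma(\lambda)=\min_{v\in V^\perp,\ \|v\|=1}2F_\lambda^*(v)\in[0,\infty].
$$

The function $F_\lambda$ is convex because $1-\lambda<\alpha\mu$.

**Theorem 1.** Suppose that Assumptions 1(P) and 2 hold.

(a) The rate $\rho$ of any trajectory with limit $z^*$ either satisfies $\rho\le\rho_0$ or is an eigenvalue of $T_0$. Conversely, if $\nabla f$ and $\operatorname{prox}_{\alpha h}$ are piecewise affine, every eigenvalue in $(\rho_0,1)$ is the rate of such a trajectory.

(b) Suppose that $Z=\{z^*\}$. Let $\rho_{\rm loc}$ be the infimum of all $\bar\rho>0$ for which a bound $\|z^k-z^*\|\le C\bar\rho^k\|z^0-z^*\|$ holds for all $k$ and all $z^0$ near $z^*$. If

$$
\lambda=\frac{\alpha}{\alpha+\hat\sigma(\lambda)} \tag{3}
$$

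has a root in $(\rho_0,1]$, then $\rho_{\rm loc}$ equals its largest root. Otherwise, $\rho_{\rm loc}\le\rho_0$.

(c) Let $\alpha\le1/L$, with $Z$ not necessarily a singleton. Every trajectory with limit $z^*$ satisfies

$$
\rho\le\max\Bigl\{1-\frac{\alpha\mu}{2-\alpha\mu},\ \frac{\alpha}{\alpha+\sigma}\Bigr\}. \tag{4}
$$

Section 6 shows that $\rho_0$ cannot be lowered in (a) when $\alpha\le2/(L+\mu)$. It also shows that (4) is the exact worst-case rate whenever its second entry is the larger one.

**Remark 1.** The factor claimed in [1] is at least $\sqrt{1-\alpha\mu/48}$. Under the hypotheses of (c), a rate independent of $h$ does hold once the dual growth is large enough, with the better factor $1-\alpha\mu/2$ or less.

The two entries of (4) coincide at $\alpha=\sqrt{\sigma^2+2\sigma/\mu}-\sigma$. If this stepsize is at most $1/L$, it gives

$$
\rho\le1-\sqrt{\frac{\mu\sigma}{2+\mu\sigma}} .
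$$

### 4.3 General smooth terms

The same leading constants hold without projecting the argument of the gradient.

**Theorem 2.** Suppose that Assumptions 1(S) and 2 hold, and let

$$
0<\gamma\le\min\Bigl\{\frac{1-q^2}{4},\ \frac\sigma\alpha\Bigr\}.
$$

Every trajectory with limit $z^*$ satisfies

$$
\rho\le1-\gamma+C_0\gamma^{5/4}.
$$

The constant $C_0$ depends only on a positive lower bound for $2-\alpha L$.

For $\alpha\le1/L$, the constant $C_0$ is therefore absolute, and $(1-q^2)/4=\frac{\alpha\mu}{2}(1-\frac{\alpha\mu}{2})$. Both theorems are proved in Section 7.

## 5. Consequences for Distributed Optimization

### 5.1 The CD-DYS

Consider the clique-wise coupled objective $\sum_i\hat f_i(x_i)+\sum_lg_l(x_{\mathcal C_l})$, with each $\hat f_i$ being $\mu$-strongly convex and $L$-smooth. Private regularizers can be included as terms on one-node cliques.

In the metric $\mathbf Q$ of [1], the duplication matrix $\mathbf D$ is an isometry. The lifted smooth term $f$ therefore satisfies (P) with $V=\operatorname{Im}\mathbf D$. With $h(y)=\sum_lg_l(y_l)$, the variable metric CD-DYS has state $\tilde z^k$ and reads

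$$
z^k=2P\tilde z^k-\tilde z^k-\alpha\nabla f(P\tilde z^k),\qquad
\tilde z^{k+1}=P_\perp\tilde z^k+\operatorname{prox}_{\alpha h}(z^k).
$$

Substitution gives $z^{k+1}=T(z^k)$. Thus Theorem 1 applies to this algorithm without modification.

### 5.2 The NIDS with nonsmooth terms

Let $n$ agents minimize $\sum_i(\hat f_i+\hat g_i)$ over $\mathbb R^m$. Write $\hat f(\mathbf x)=\sum_i\hat f_i(x_i)$, and define $\hat g$ likewise. Let $W$ be symmetric, with $0\preceq W\preceq I$ and $\ker(I-W)=\operatorname{span}\{\mathbf 1\}$. It acts blockwise on $\mathbb R^{nm}$.

With $\zeta=I-\alpha\nabla\hat f$ and $\mathbf w^1=\zeta(\mathbf x^0)$, the NIDS is

$$
\mathbf x^k=\operatorname{prox}_{\alpha\hat g}(\mathbf w^k),\qquad
\mathbf w^{k+1}=\mathbf w^k-\mathbf x^k+W\bigl(\mathbf x^k+\zeta(\mathbf x^k)-\zeta(\mathbf x^{k-1})\bigr). \tag{5}
$$

Put $\kappa=L/\mu$ and $\|s\|_\dagger^2=s^\top(I-W)^\dagger s$. Fix any $\Gamma\ge n\max_{i,j}\|\mathbf e_i-\mathbf e_j\|_\dagger^2$, where $\mathbf e_i$ are the standard basis vectors.

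**Theorem 3.** Let each $\hat f_i$ be $C^2$, $\mu$-strongly convex, and $L$-smooth. Let $\hat g_i(x)=\sum_{j=1}^m\sup_{t\in I_{ij}}tx_j$ for arbitrary nonempty closed intervals $I_{ij}$. Then $\mathbf x^k$ converges to the consensus solution at the rate in Theorem 2, with $1/(L\Gamma)$ in place of $\sigma$.

In particular, if $\Gamma\ge2\kappa$, the stepsize $\alpha=\sqrt{2/(\mu L\Gamma)}$ gives

$$
\rho\le1-\frac1{\sqrt{2\kappa\Gamma}}+O\bigl((\kappa\Gamma)^{-5/8}\bigr).
$$

For the edge-based mixing matrix $\boldsymbol\Phi$ of [1], one may take $\Gamma=6n^2$ on every connected graph.

This class includes agent-specific weighted $\ell_1$ norms and sign constraints. The bound does not depend on their weights or on $m$. For fixed $\kappa$, it gives a factor $1-\Omega(1/n)$, whereas the estimate of [3] for smooth problems gives $1-\Theta(1/n^2)$ on a path.

*Proof.* We first write (5) as a DYS. In $\mathbb R^{2nm}$, put

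$$
J\mathbf x=(\mathbf x,0),\qquad V=\{(W^{1/2}a,(I-W)^{1/2}a):a\in\mathbb R^{nm}\},
$$

so that $J^\top PJ=W$. Define

$$
f(\mathbf x,\mathbf y)=\hat f(\mathbf x)+\tfrac\mu2\|\mathbf y\|^2,\qquad
h(\mathbf x,\mathbf y)=\hat g(\mathbf x)+\delta_{\{0\}}(\mathbf y).
$$

Start (2) at $z^1=J\zeta(\mathbf x^0)$. Then $x^k=J\mathbf x^k$ and $Pz^k=PJ\zeta(\mathbf x^{k-1})$, so $\mathbf w^k=J^\top z^k$ obeys (5).

The map $J^\top$ sends $V^\perp$ onto $\{s:\sum_is_i=0\}$, and the smallest preimage of $s$ has norm $\|s\|_\dagger$. Let $x^*$ be the common minimizer. The set $\mathcal S$ is the preimage in $V^\perp$ of the zero-sum vectors with $s_i\in\nabla\hat f_i(x^*)+\partial\hat g_i(x^*)$. It is nonempty by the polyhedral sum rule. Hence Assumptions 1(S) and 2 hold.

Next we bound $\sigma$. For $v\in V^\perp$, put $t_i=(J^\top v)_i-\nabla\hat f_i(x^*)$. Smoothness gives

$$
\phi(v)-\min\phi\ge\sum_i\psi_i,\qquad
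\psi_i=\sup_\xi\Bigl\{\langle t_i,\xi\rangle-\hat g_i(x^*+\xi)+\hat g_i(x^*)-\tfrac L2\|\xi\|^2\Bigr\}.
$$

The right side separates over coordinates, so we treat one coordinate. We claim that there are $t_i^*\in\partial\hat g_i(x^*)$ with $\sum_it_i^*=\sum_it_i$ such that $M=\frac12\sum_i|t_i-t_i^*|$ satisfies $M^2\le2nL\sum_i\psi_i$.

If $x^*>0$, then $t_i^*=\sup I_i$ is forced. Restricting to $\xi\ge0$ gives $\psi_i\ge(t_i-t_i^*)_+^2/(2L)$. Since $M=\sum_i(t_i-t_i^*)_+$, Cauchy–Schwarz proves the claim. The case $x^*<0$ is symmetric.

If $x^*=0$, then $\psi_i=\operatorname{dist}(t_i,I_i)^2/(2L)$. Project $t$ onto $\prod_iI_i$, and restore its sum by moving all coordinates in one direction within this box. This is possible because $\mathcal S\ne\emptyset$. It gives $M\le\sum_i\operatorname{dist}(t_i,I_i)$, which again proves the claim.

The vector $t-t^*$ is $M$ times a convex combination of the vectors $\mathbf e_i-\mathbf e_j$. Thus $\|t-t^*\|_\dagger^2\le2L\Gamma\sum_i\psi_i$. Summing over coordinates yields $\sigma\ge1/(L\Gamma)$, and Theorem 2 applies.

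Finally, $I-\boldsymbol\Phi$ is the Laplacian whose edge $\{i,j\}$ has resistance $\deg i+\deg j$. Every vertex is adjacent to at most three vertices of a shortest path, so that path has resistance at most $6n$. This bounds the effective resistance $\|\mathbf e_i-\mathbf e_j\|_\dagger^2$. This last argument is standard for Metropolis-type weights; compare [19]. ∎

## 6. Sharpness Examples

The first three examples use $V=\mathbb R\times\{0\}\subset\mathbb R^2$.

**The dual term.** Let $f(y)=\mu y_1^2/2$ and $h(y)=y_2^2/(2\sigma)$. The dual growth is $\sigma$, and $T$ multiplies $z_2$ by $\alpha/(\alpha+\sigma)$. This attains the second entry of (4).

For case (S), assume $\mu\sigma<1$ and $\alpha\le1/L$. Take $f=\mu\|\cdot\|^2/2$ and $h(y)=(1/\sigma-\mu)y_2^2/2$. The dual growth is again $\sigma$, and the factor is $1-(1+\alpha/\sigma-\alpha\mu)^{-1}\ge1-\sigma/\alpha$.

**The threshold.** Let $\alpha\le2/(L+\mu)$, so that $q=1-\alpha\mu$. Take $f(y)=\mu y_1^2/2$, and let $h$ be the indicator of the line spanned by $(\cos\theta,\sin\theta)$, where $0<\theta<\pi/2$. Then $T$ is linear, with characteristic polynomial

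$$
\lambda^2-(\cos^2\theta+\beta)\lambda+\beta,\qquad \beta=q\cos^2\theta. \tag{6}
$$

A similar calculation appears in [11]. For $\cos^2\theta<4q/(1+q)^2$, the roots are non-real and have modulus $\sqrt q\cos\theta$. This modulus takes every value in $(0,\rho_0)$. Hence Theorem 1(a) fails with any smaller threshold.

**The primal term.** Replacing this $f$ by $\mu\|\cdot\|^2/2$ leaves $T$ unchanged and gives case (S) with $\mu\sigma=\sin^2\theta$. The product of the roots shows that some trajectory has

$$
\rho\ge\sqrt{(1-\alpha\mu)(1-\mu\sigma)}=1-\tfrac{\alpha\mu}{2}\bigl(1+O(\alpha\mu+\sigma/\alpha)\bigr).
$$

Together with the first example, this shows that the worst-case rate in case (S), for $\alpha\le1/L$, is

$$
1-(1+o(1))\min\{\alpha\mu/2,\ \sigma/\alpha\}\qquad\text{as }\alpha\mu\to0,\ \sigma/\alpha\to0 .
$$

In this example, $\|Tz\|=\sqrt{1-\mu\sigma}\,\|z\|$ for $z$ orthogonal to the line, whatever the stepsize. Thus no one-step contraction estimate in this norm can give a factor $1-\Omega(\sqrt{\mu\sigma})$ as $\mu\sigma\to0$.

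**The role of (P).** Repeat the line example in $\mathbb C^2\cong\mathbb R^4$, with $V=\mathbb C\times\{0\}$ and the complex line spanned by $(\cos\theta,\sin\theta)$. Let $f$ have the Hermitian Hessian

$$
\begin{pmatrix}\ell&i\delta\\-i\delta&\ell\end{pmatrix},\qquad
\ell=\frac{L+\mu}2,\quad \delta=\frac{L-\mu}2>0 .
$$

Then (6) holds with $\beta=(1-\alpha\ell)\cos^2\theta-i\alpha\delta\sin\theta\cos\theta$. Taking imaginary parts shows that a real root must equal $1$, which is not a root. Yet one root tends to $1$ as $\theta\to0$. Hence Theorem 1(a) does not extend to case (S).

## 7. Proofs of Theorems 1 and 2

We use the normalization of Section 2. To a point $z$ we associate

$$
x=\operatorname{prox}_h z,\qquad u=z-x,\qquad G=\nabla f(x),\qquad w=x-G,
$$

and the following decompositions into components in $V$ and $V^\perp$, in that order:

$$
z=p+b,\qquad x=a+e,\qquad u+G=r+v .
$$

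Then $Tz=Pw+b-e$ and $z-Tz=r+e$.

### 7.1 A growth inequality

Since $r+v\in\partial F(x)$, in both cases (S) and (P) we have

$$
F(y)\ge F(x)+\langle r+v,y-x\rangle+\tfrac\mu2\|P(y-x)\|^2 .
$$

Maximizing $\langle v,y\rangle-F(y)$ gives

$$
\phi(v)\le\langle v,e\rangle-F(x)+\frac{\|r\|^2}{2\mu}. \tag{7}
$$

For the rest of Section 7, the letters above refer to the tangent problem $(f_0,h_0)$. A subscript $t$ denotes the corresponding quantity for $(f,h)$ at the point $tz$. By Lemma 2, $x_t/t\to x$ as $t\downarrow0$, and likewise for the other vectors.

For $v^\circ\in\mathcal S\subset\partial h(0)$, monotonicity gives $\langle u_t-v^\circ,x_t/t\rangle\ge0$. In the limit, $\langle v^\circ,e\rangle\le0$. Therefore, for every $\omega>0$,

$$
\|v_t-v^\circ\|^2\ge2\langle v_t-v^\circ,t\omega e\rangle-\|t\omega e\|^2
\ge2t\omega\langle v_t,e\rangle-t^2\omega^2\|e\|^2 .
$$

Combine this with the definition of $\sigma$ and with (7), divide by $t^2$, and let $t\downarrow0$. Lemma 2(c) and Euler's identity give $2F(x_t)/t^2\to\langle v,e\rangle+\langle r,a\rangle$. Hence, for every finite $\sigma'\in[0,\sigma]$,

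$$
\sigma'\bigl(2\omega\langle v,e\rangle-\omega^2\|e\|^2\bigr)
\le\langle v,e\rangle-\langle r,a\rangle+\frac{\|r\|^2}{\mu}. \tag{8}
$$

### 7.2 An oscillation inequality

Let $\lambda\in(0,1]$ admit a mean $\mathbb E$ as in Lemma 3(i), and put $\tau=1-\lambda$. Each tangent vector above is a continuous, positively homogeneous function of $z$. For such functions, write

$$
\xi'=\xi\circ T_\lambda,\quad \Delta\xi=\xi'-\xi,\quad \bar\xi=\tfrac12(\xi+\xi'),\quad
[\xi,\chi]=\mathbb E\langle\xi,\chi\rangle,\quad |\xi|^2=[\xi,\xi].
$$

The bracket is positive semidefinite, so Cauchy–Schwarz applies. Invariance gives

$$
[\xi',\chi']=[\xi,\chi],\qquad [\bar\xi,\Delta\chi]=-[\Delta\xi,\bar\chi],\qquad [\bar\xi,\Delta\xi]=0 .
$$

The definition of $T_\lambda$ reads

$$
\lambda p'=a-PG,\qquad \lambda b'=b-e. \tag{9}
$$

Suppose that $k$ is closed, convex, and 2-homogeneous, and that $\xi\in\partial k(x)$ at every $z$. Then $k\circ x=\langle\xi,x\rangle/2$ belongs to $\mathcal H$. Applying $\mathbb E$ to $\langle\xi,\Delta x\rangle\le k(x')-k(x)$ gives $[\xi,\Delta x]\le0$, that is,

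$$
2[\bar\xi,\Delta x]\le[\Delta\xi,\Delta x]. \tag{10}
$$

Set

$$
A=|\Delta a|,\qquad B=|\Delta b|,\qquad B_1=[\Delta b,\Delta b']\le B^2,\qquad S=[\Delta u,\Delta x]\ge0 .
$$

Using (9) and $\bar\xi'-\bar\xi=(\Delta\xi+\Delta\xi')/2$, we compute

$$
\begin{aligned}
[\bar u,\Delta x]&=[\bar z,\Delta x]=[\bar p,\Delta a]-[\Delta b,\bar e],\\
[\bar p,\Delta a]&=-\tfrac1\lambda[\bar G,\Delta a]-\tfrac12[\Delta p+\Delta p',\Delta a],\\
[\Delta b,\bar e]&=-\tfrac\lambda2(B^2+B_1).
\end{aligned}
$$

By (10) for $h_0$, we have $2[\bar u,\Delta x]\le S$. Consequently,

$$
\lambda(B^2+B_1)\le[\Delta p+\Delta p',\Delta a]+S+\tfrac2\lambda[\bar G,\Delta a]. \tag{11}
$$

This bounds oscillation in $V^\perp$ by oscillation in $V$, where strong convexity damps it.

### 7.3 Proof of Theorem 1

**Part (a).** We show that every $\lambda\in(\rho_0,1]$ admitting a mean is an eigenvalue.

In case (P), $G=\nabla f_0(a)\in V$, and $I-\nabla f_0$ is $q$-Lipschitz on $V$. Thus (9) gives

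$$
|\Delta p|=|\Delta p'|\le qA/\lambda .
$$

Apply (10) to the convex function $f_0-\frac\mu2\|P\,\cdot\|^2$. Since $[\bar a,\Delta a]=0$, we get

$$
2[\bar G,\Delta a]\le[\Delta G-\mu\Delta a,\Delta a]\le qA^2-\lambda[\Delta p',\Delta a].
$$

Substitution into (11) yields

$$
S\ge\lambda(B^2+B_1)-\frac{2q}\lambda A^2. \tag{12}
$$

On the other hand, $u=z-x$ and (9) give

$$
S=[\Delta p-\Delta a,\Delta a]+\lambda[\Delta b',\Delta b-\lambda\Delta b']
\le\Bigl(\frac q\lambda-1\Bigr)A^2+\lambda B_1-\lambda^2B^2. \tag{13}
$$

For $c\in(0,1)$, subtract $c$ times (12) from (13) and use $B_1\le B^2$:

$$
0\le(1-c)S\le\Bigl(\frac{(1+2c)q}{\lambda}-1\Bigr)A^2+\lambda(\tau-2c)B^2 .
$$

The condition $\lambda>\rho_0$ is equivalent to $(1+\tau)q<\lambda$. For $c$ slightly larger than $\tau/2$, both coefficients are therefore negative. Hence $A=B=|\Delta p|=0$, which means

$$
\mathbb E\|T_\lambda z-z\|^2=0 .
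$$

If $\lambda$ were not an eigenvalue, compactness would give $\|T_\lambda z-z\|^2\ge\varepsilon\|z\|^2$ for some $\varepsilon>0$. This contradicts $\mathbb E\|z\|^2=1$. Lemma 3 now proves the first assertion.

In the piecewise affine case, $T=T_0$ near $0$. A small eigenvector then generates the trajectory $z^k=\lambda^kz^0$, which proves the converse.

**Part (b).** Fix $\lambda\in(\rho_0,1]$, so that $\tau<\mu$. We first show that $\lambda$ is an eigenvalue exactly when there are $x$ and $v\in V^\perp\setminus\{0\}$ with

$$
v\in\partial F_\lambda(x),\qquad P_\perp x=\frac\tau\lambda v. \tag{14}
$$

At an eigenvector, (9) gives

$$
v=\lambda b,\qquad e=\tau b,\qquad u=v-(G-\tau a)/\lambda,
$$

which implies (14). If $v=0$, then $x$ minimizes $F_\lambda$. Since $F_\lambda(x)\ge(\mu-\tau)\|a\|^2/(2\lambda)$, this forces $a=0$ and hence $z=0$. Thus $v\ne0$.

Conversely, given (14), define $u$ by the last displayed formula. Then $u\in\partial h_0(x)$, and $z=x+u$ is an eigenvector.

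By (14) and Euler's identity, an eigenvalue satisfies $\hat\sigma(\lambda)\le\tau/\lambda$. Now suppose that $\hat\sigma(\lambda)=\tau/\lambda$, and let $v$ attain the minimum defining $\hat\sigma(\lambda)$. By homogeneity, $v$ minimizes $F_\lambda^*-\frac{\tau}{2\lambda}\|\cdot\|^2$ on $V^\perp$. Hence $\tau v/\lambda$ is a subgradient of $F_\lambda^*|_{V^\perp}$ at $v$.

This restriction is the conjugate of $e\mapsto\min_{a\in V}F_\lambda(a+e)$. Quadratic coercivity in $a$ makes the latter function closed and its minimum attained. A minimizer for $e=\tau v/\lambda$ gives (14). So every root of (3) is an eigenvalue.

The function $\hat\sigma$ is either identically infinite or finite and continuous. Indeed, $(1-\varepsilon)F_\lambda\le F_{\tilde\lambda}\le(1+\varepsilon)F_\lambda$ for $\tilde\lambda$ near $\lambda$. Since $\hat\sigma(1)\ge0$, the intermediate value theorem gives a root of (3) at or above each eigenvalue in $(\rho_0,1]$. The eigenvalues are relatively closed in that interval. Thus the largest root and the largest eigenvalue coincide whenever either exists. Call this number $\lambda^*$.

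If $\lambda^*$ exists and $z$ is its eigenvector, then $T^k(tz)/t\to(\lambda^*)^kz$ for every $k$. Hence $\rho_{\rm loc}\ge\lambda^*$.

For the upper bound, take any $\lambda\in(\rho_0,1]$ above all roots. By the proof of (a), it admits no mean, so Lemma 3(ii) holds. Every trajectory converges to $z^*$, and (a) excludes the slow alternative in that lemma. Thus $\rho_{\rm loc}<\lambda$. Together with $\rho_{\rm loc}\le1$, this proves (b).

**Part (c).** We may assume $\sigma>0$ and $\lambda:=\rho>\rho_0$. By Lemma 1 and part (a), $\lambda<1$ is an eigenvalue. Its eigenvector satisfies $v=\lambda b\ne0$, $e=\tau b$, and $r=\tau p$. Taking $\omega=\lambda/\tau$ in (8) gives

$$
\sigma'\lambda^2\|b\|^2\le\lambda\tau\|b\|^2+\tau\Bigl(\frac\tau\mu\|p\|^2-\langle p,a\rangle\Bigr).
$$

Since $L\le1$, the function $\frac12\|\cdot\|^2-f_0$ is convex and $q$-smooth on $V$. Its gradient at $a$ is $\lambda p$. Thus $\langle p,a\rangle\ge0$, and cocoercivity gives $\|p\|^2\le(q/\lambda)\langle p,a\rangle$.

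Since $q<\lambda$ and $\tau<\mu$, the last bracket is nonpositive. Therefore $\sigma'\lambda\le1-\lambda$ for every finite $\sigma'\le\sigma$. Undoing the normalization gives (4). ∎

### 7.4 Proof of Theorem 2

Constants in $O(\cdot)$ depend only on a lower bound for $2-L$, and not on $C_0\ge1$. Put

$$
\varepsilon=C_0\gamma^{1/4},\qquad \eta=\sqrt\gamma/\varepsilon=\varepsilon/C_0^2 .
$$

If $\varepsilon\ge1$, there is nothing to prove. Otherwise, suppose that $\lambda=\rho$ satisfies $\tau\le(1-\varepsilon)\gamma$. Lemma 1 gives $\tau>0$, and Lemma 3 supplies a mean. We also have $\lambda\ge3/4$, $\tau\le\mu/2$, and $\sqrt\tau\le\varepsilon\eta$.

**Energy estimates.** Let $\delta$ denote a difference between values at two points. Since $T_0z=Pw+P_\perp u$,

$$
\|\delta z\|^2-\|\delta T_0\|^2
=\bigl(\|\delta x\|^2-\|\delta w\|^2\bigr)+2\langle\delta u,\delta x\rangle+\|P\delta u\|^2+\|P_\perp\delta w\|^2 .
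$$

All four terms are nonnegative. The first is at least $(1-q^2)\|\delta x\|^2$, and also at least $(2-L)\langle\delta G,\delta x\rangle$. Moreover, $\|\delta G\|^2\le2\langle\delta G,\delta x\rangle$.

Apply the identity to the pairs $(z,0)$ and $(z',z)$, and take means. With $D=|\Delta z|$ and $1-\lambda^2\le2\tau$, we obtain

$$
|x|^2\le\tfrac12,\qquad |G|+|p-a|=O(\sqrt\tau), \tag{15}
$$

$$
\begin{gathered}
2|\Delta x|^2\le(1-\varepsilon)D^2,\qquad S+[\Delta G,\Delta x]=O(\tau D^2),\\
|\Delta G|+|\Delta p-\Delta a|=O(\sqrt\tau D).
\end{gathered} \tag{16}
$$

**The oscillation is small.** By (10) and (16), $[\bar G,\Delta x]\le O(\tau D^2)$. By (9) and invariance,

$$
[\bar G,\Delta e]=\tau[\bar G,\Delta b]+\lambda[\bar G'-\bar G,\Delta b']
=O(\tau^{3/2}D+\sqrt\tau D^2).
$$

These two estimates bound $[\bar G,\Delta a]=[\bar G,\Delta x]-[\bar G,\Delta e]$ from above. Equation (9) also gives

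$$
2\lambda(B^2+B_1)=(1+\lambda)^2B^2-|\Delta e|^2 .
$$

Hence (11) and (16) imply

$$
B^2\le A^2+\tfrac14|\Delta e|^2+O(\tau^{3/2}D+\sqrt\tau D^2).
$$

Add $|\Delta p|^2\le A^2+O(\sqrt\tau D^2)$. Using $|\Delta x|^2=A^2+|\Delta e|^2$ and (16), we find

$$
D^2\le(1-\varepsilon)D^2+O(\tau^{3/2}D+\sqrt\tau D^2).
$$

For large $C_0$, the last term is absorbed because $\sqrt\tau\le\varepsilon\eta$. Therefore $D=O(\tau\eta)$.

**The contradiction.** We have

$$
e=\tau b-\lambda\Delta b,\qquad r=\tau p-\lambda\Delta p,\qquad v=b-e+P_\perp G .
$$

With (15), these identities give

$$
|e/\tau-b|+|r/\tau-a|+|v-b|=O(\eta),\qquad |b|^2=1-|p|^2\ge\tfrac12-O(\eta).
$$

Take the mean of (8) with $\sigma'=\gamma$ and $\omega=1/\tau$. Since $\tau\le\mu$,

$$
\gamma|b|^2\le\tau|b|^2+\tau\Bigl(\frac\tau\mu-1\Bigr)|a|^2+O(\gamma\eta)\le\tau|b|^2+O(\gamma\eta).
$$

As $\gamma-\tau\ge\varepsilon\gamma$, this forces $\varepsilon=O(\eta)=O(\varepsilon/C_0^2)$. That is impossible for sufficiently large $C_0$. ∎

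## 8. Conclusion

Strong convexity does not by itself make the DYS with a subspace constraint converge linearly. When the gradient is evaluated on the subspace, however, it forces every rate slower than $2q/(1+q)$ to be a real eigenvalue of the tangent map. This gives exact rates for degenerate nonsmooth problems. The same argument gives optimal leading constants for the unmodified DYS and an explicit accelerated rate for the NIDS. Finite-time bounds with these constants, and exact rates without Assumption 2, are not established here.

## Appendix A. Proof of Lemma 1

We use the notation from the start of Section 7 for the normalized functions $(f,h)$.

Suppose that $0<\sigma'<\sigma$ and that $z$ is near $0$. Let $v^\circ$ be the projection of $v$ onto $\mathcal S$, and put $\delta=\|v-v^\circ\|$ and $R=\|z-Tz\|$. Since $F(x)\ge\langle v^\circ,e\rangle$, inequality (7) gives

$$
\tfrac{\sigma'}2\delta^2\le\delta R+\frac{R^2}{2\mu}.
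$$

Monotonicity gives

$$
\mu\|a\|^2\le\langle r+v-v^\circ,x\rangle\le R(\|a\|+\delta).
$$

Thus $\delta$ and $\|x\|$ are $O(R)$. Since $z=w+r+v$ and $\|w\|\le\|x\|$, we obtain $\operatorname{dist}(z,Z)=O(R)$. Averagedness yields

$$
\operatorname{dist}(Tz,Z)^2\le\operatorname{dist}(z,Z)^2-(1-L/2)R^2 .
$$

The distance therefore contracts on a small ball about $0$, and this ball is invariant. Nonexpansiveness gives $\|z^k-\lim_jz^j\|\le2\operatorname{dist}(z^k,Z)$, so $\rho<1$.

Conversely, suppose that the linear bound holds, and choose $N$ with $C\bar\rho^N\le1/2$. Residuals do not increase, so $\operatorname{dist}(z,Z)\le2N\|z-Tz\|$ near $0$.

Take small $v,e\in V^\perp$ with $e\in\partial\phi(v)$. The function $\phi$ is the conjugate of the closed function $e\mapsto\min_{a\in V}F(a+e)$, whose minimum is attained by coercivity. Hence there is $x=a+e$ with $v\in\partial F(x)$. Since $\mu\|a\|^2\le\langle v,e\rangle$, the point $z=x-\nabla f(x)+v$ is near $0$.

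This point satisfies $\operatorname{prox}_hz=x$, $z-Tz=e$, and $\|z-v\|\le\|x\|\le\operatorname{dist}(z,Z)$. Consequently, $\operatorname{dist}(v,\mathcal S)\le4N\|e\|$. Thus $\partial\phi$ is metrically subregular at $0$ for $0$. For a proper closed convex function, this property is equivalent to local quadratic growth away from its set of minimizers [18, Theorem 3.3]. Hence $\sigma>0$. ∎

## Appendix B. Proof of Lemma 2

Let $\psi=(h+\frac12\|\cdot\|^2)^*$, so that $\nabla\psi=\operatorname{prox}_h$ and $\psi(0)=0$.

The gradients of $f(t\,\cdot)/t^2$ and $\psi(t\,\cdot)/t^2$ are uniformly Lipschitz. They converge pointwise by Assumption 2, and hence locally uniformly. Integrating from $0$, the functions themselves converge locally uniformly to 2-homogeneous limits $f_0$ and $\psi_0$. These limits inherit the convexity and smoothness constants, and $f_0$ inherits the identity $f=f\circ P$ in case (P).

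Since $\psi_0$ is convex and 1-smooth, $h_0=\psi_0^*-\frac12\|\cdot\|^2$ is proper, closed, convex, and 2-homogeneous, with $\operatorname{prox}_{h_0}=\nabla\psi_0$. This proves (a).

It follows that $T(t\,\cdot)/t\to T_0$ locally uniformly, which proves (b). Part (c) follows by passing to the limit in

$$
h(\operatorname{prox}_hz)=\langle z,\operatorname{prox}_hz\rangle-\psi(z)-\tfrac12\|\operatorname{prox}_hz\|^2
$$

at the point $tz$, after division by $t^2$. ∎

## Appendix C. Proof of Lemma 3

Identify $\mathcal H$ with the continuous functions on the unit sphere. Consider the subspace $\{E\circ T_\lambda-E:E\in\mathcal H\}$.

Suppose first that this subspace misses the open convex cone of strictly negative functions. By the Hahn–Banach theorem, a nonzero continuous functional vanishes on the subspace and is nonpositive on the cone. It is a positive functional, and normalizing it gives (i).

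Otherwise, there are $E\in\mathcal H$ and $\varepsilon>0$ with

$$
E(T_0z)\le\lambda^2E(z)-3\varepsilon\|z\|^2 .
$$

Lemma 2(b) gives $E(Tz)-E(T_0z)=o(\|z\|^2)$, and homogeneity gives $E(z)=O(\|z\|^2)$. Hence, for $\lambda_-<\lambda<\lambda_+$ sufficiently close to $\lambda$, both inequalities

$$
E(Tz)\le\lambda_\pm^2E(z)-\varepsilon\|z\|^2
$$

hold on a ball about $0$. This ball is invariant under $T$.

If $E(z^j)<0$ for some $j$, then $-E(z^k)\ge\lambda_+^{2(k-j)}(-E(z^j))$ for $k\ge j$. This gives $\liminf_k\|z^k\|^{1/k}\ge\lambda_+$.

If instead $E(z^k)\ge0$ for all $k$, then

$$
\varepsilon\|z^k\|^2\le\lambda_-^2E(z^k)\le\lambda_-^{2k+2}E(z^0).
$$

This proves (ii). Finally, if a trajectory with limit $0$ has rate $\lambda$, its tail satisfies neither option in (ii), so (i) holds. ∎
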